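# Condensates of Gaussian-Spherical Restricted Boltzmann Machines with Several Hidden Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which sets and distributions can be the condensate of a restricted Boltzmann machine with Gaussian visible units and a hidden layer divided into $P$ spheres. We work in the thermodynamic limit, with local fields and weights of finite rank. For $P=1$ the equilibrium magnetizations form a round sphere, so three patterns cannot be stored. For $P=2$ we give explicit weights for which they are any prescribed affinely independent patterns, whose probabilities can be prescribed too. When the rank grows slowly, two spheres therefore generate every distribution on $\mathbb R^k$ as a weak limit, with bounded parameters if it is carried by a round sphere. With $d\ge3$ visible modes they store $d+1$ generic patterns as nondegenerate equilibria, but not $d+5$. For $K$ orthonormal patterns stored in this sense with bounded parameters, the best possible free energy barrier is of order exactly $K^{-3}$. Finally, every closed $n$-dimensional manifold is diffeomorphic to the equilibrium set of a machine with $2n+3$ spheres.

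## 1. Introduction

A generative model has to put its mass where the data lie, often near many separate clusters or near a curved manifold. The restricted Boltzmann machine (RBM) [1] with binary hidden units can do so. It is a universal approximator of discrete distributions [2], and it fits low-dimensional data by adding up many nonlinear features [3]. These many nonlinearities also make it hard to analyse.

Statistical physics has a classical remedy, which is to replace the constraints on individual spins by one spherical constraint [4]. With pairwise couplings the model becomes solvable, but its many states are lost. The spherical Hopfield model needs a quartic term in order to retrieve patterns [5]. For RBMs with random weights, making both layers spherical was likewise found to suppress retrieval [6].

Decelle and Furtlehner [7] solved the RBM with Gaussian visible units and one hidden sphere. They observed that learning brings a few modes together at the top of the spectrum, where they condense. A similar coalescence was recently derived for the fully visible spherical machine [8]. Without fields the condensate is a sphere, which limits what the model can represent [9]. At the end of [7] it is suggested to divide the hidden layer into $P$ spheres, interpolating between the spherical and binary cases. The model written down there attaches each sphere to its own visible subspace, so it factorizes. We let the spheres share their visible modes, and ask how many are needed to produce a given condensate.

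The closest results we know come from other subjects. Maximizing a quadratic function under one spherical constraint is the trust-region problem, whose solutions are completely described [10]. With two constraints, the Lagrangian need not be concave at the optimum [11]. Degtyarev, Itenberg and Kharlamov [12] showed that three real quadrics can intersect in arbitrarily many components. These works do not prescribe where the solutions are. The pseudo-inverse rule [13] does prescribe linearly independent patterns, but it uses one constraint per spin. The universality theorems for linkages [14] also use more quadratic constraints as the target gets more complicated.

In this paper we show that, with local fields, two spheres suffice to prescribe the positions and probabilities of any affinely independent patterns. This yields every low-dimensional distribution in the limit, whereas one sphere cannot store three patterns. We determine the capacity of two spheres for generic patterns up to an additive constant. We determine their best barrier, for orthonormal patterns and bounded parameters, up to a constant factor. The results concern what the machine can represent when the weight matrix has no extensive bulk of modes. We do not study the training dynamics.

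Section 2 defines the model and derives an expansion of its free energy. Section 3 treats one and two spheres, and Section 4 the barriers. In Section 5 we obtain manifolds exactly, with a number of spheres depending only on their dimension.

## 2. Model definition

### 2.1 Boltzmann measure and free energy

The hidden layer consists of $P$ vectors $\sigma_q\in\mathbb R^{n_h}$, each with the uniform prior on the sphere $|\sigma_q|^2=L$. Visible directions that carry no weight or field decouple, so we keep only $d$ visible modes $s\in\mathbb R^d$. The Boltzmann weight is $e^{-E}$, with

$$E(s,\sigma)=\tfrac12|s|^2-\sqrt L\,\eta\cdot s-\sum_{q=1}^P\sigma_q\cdot\big(W_q^Ts+\sqrt L\,\theta_q\big).$$

We let $L\to\infty$ with $n_h/L\to\kappa$, where $\kappa>0$ is fixed throughout. Unless stated otherwise, $d$ and the parameters $(W_q,\theta_q,\eta)$ are fixed, and are padded with zeros as $n_h$ grows.

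Let $m=s/\sqrt L$ be the magnetization and $h_q(m)=W_q^Tm+\theta_q$. Integrating out $\sigma_q$ gives a factor proportional to $\int_{-1}^1(1-x^2)^{(n_h-3)/2}e^{Lx|h_q|}dx$. By Laplace's method its exponential rate is

$$\max_{|x|<1}\Big\{x\cdot h_q+\frac\kappa2\log(1-|x|^2)\Big\}=\frac12\min_{z>0}\Big\{z-\kappa\log z+\frac{|h_q|^2}{z}\Big\}+\frac\kappa2(\log\kappa-1).\tag{1}$$

The extrema are attained at $x=h_q/z_q$ and $z=z_q$, where $z_q\ge\kappa$ solves the saddle point equation

$$z_q^2-\kappa z_q=|h_q(m)|^2.\tag{2}$$

We write $z(m)\in\mathbb R^P$ for this saddle point. Up to normalization, the density of $m$ is $e^{L\phi(m)+o(L)}$, locally uniformly, where $\phi(m)=\min_z\phi(m,z)$ and

$$\phi(m,z)=\eta\cdot m-\frac{|m|^2}2+\frac12\sum_q\Big[z_q-\kappa\log z_q+\frac{|h_q(m)|^2}{z_q}\Big].\tag{3}$$

The free energy is $-\phi$. It is analytic, and

$$\nabla\phi(m)=\eta-m+\sum_qW_q\frac{h_q(m)}{z_q(m)},\qquad |h_q(m)|<z_q(m).\tag{4}$$

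The *equilibrium set* $\mathcal M$ is the set of global maxima of $\phi$. The hidden factors grow at most like $e^{CL(1+|m|)}$, so the law of $m$ has uniformly Gaussian tails and concentrates on $\mathcal M$. This remains true for parameters that depend on $L$ and converge.

We say that the machine *stores* the patterns $\xi_1,\dots,\xi_K$ if $\mathcal M=\{\xi_1,\dots,\xi_K\}$ and the Hessian of $\phi$ is nonsingular at each of them.

### 2.2 Expansion around a set of patterns

Let $m=\sum_j\lambda_j\xi_j$, where the real numbers $\lambda_j$ sum to one. Define the overlaps $Q^q_{ij}=h_q(\xi_i)\cdot h_q(\xi_j)$. Then $2\phi(m,z)=\sum_{i,j}\lambda_i\lambda_j\phi_{ij}(z)$, with

$$\phi_{ij}(z)=\eta\cdot(\xi_i+\xi_j)-\xi_i\cdot\xi_j+\sum_q\Big[z_q-\kappa\log z_q+\frac{Q^q_{ij}}{z_q}\Big].\tag{5}$$

Attach a point $z^j\in(0,\infty)^P$ to each pattern. Newton's interpolation formula in each variable gives the exact identity

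$$\phi_{ij}(z)=\phi_{ij}(z^i)+(z-z^i)\cdot D_{ij}+\sum_q(z_q-z^i_q)(z_q-z^j_q)R^q_{ij}(z_q).\tag{6}$$

With $g(a,b)=\int_0^\infty\frac{du}{(a+u)(b+u)}=\frac{\log a-\log b}{a-b}$, the divided differences are

$$D^q_{ij}=1-\frac{Q^q_{ij}}{z^i_qz^j_q}-\kappa\, g(z^i_q,z^j_q),\tag{7}$$

$$R^q_{ij}(y)=\frac{Q^q_{ij}}{z^i_qz^j_q\,y}+\kappa\int_0^\infty\frac{du}{(z^i_q+u)(z^j_q+u)(y+u)}.$$

Each matrix $R^q(y)$ is positive semidefinite. Suppose that, for some number $\phi^*$,

$$D_{jj}=0\quad\text{and}\quad\phi_{ij}(z^i)=2\phi^*\qquad\text{for all }i,j.\tag{8}$$

The first condition says that $z^j=z(\xi_j)$, and the second then gives $\phi(\xi_j)=\phi^*$. Summing (6), we get

$$2\phi(m,z)-2\phi^*=\sum_{i,j}\lambda_i\lambda_j(z-z^i)\cdot D_{ij}+\sum_{q,i,j}\lambda_i\lambda_j(z_q-z^i_q)(z_q-z^j_q)R^q_{ij}(z_q),\tag{9}$$

and the last sum is nonnegative.

Conversely, (8) holds with $z^j=z(\xi_j)$ whenever the patterns are critical points of $\phi$ with a common value $\phi^*$. This follows from $\phi_{ij}(z)=2\phi(\xi_i,z)+(\xi_j-\xi_i)\cdot\nabla_m\phi(\xi_i,z)$.

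## 3. Shape of the condensate

### 3.1 One sphere

We first check that fields do not change the picture of [9]. The argument is the classical one for the trust-region problem [10]. Maximizing over $m$ first in the left-hand form of (1), we find that $\mathcal M$ consists of the points $\eta+Wx$ where $x$ maximizes

$$H(x)=\tfrac12|\eta+Wx|^2+\theta\cdot x+\tfrac\kappa2\log(1-|x|^2).$$

Let $x_0$ be a maximizer, $z=\kappa/(1-|x_0|^2)$ and $S(y)=\frac\kappa2\log(1-y)+\frac z2y$. Stationarity at $x_0$ gives

$$H(x)-H(x_0)=-\tfrac12(x-x_0)^T(z-W^TW)(x-x_0)+S(|x|^2)-S(|x_0|^2).$$

Taking $|x|=|x_0|$, or $x\to0$ if $x_0=0$, shows that $z-W^TW$ is positive semidefinite. The function $S$ has its only maximum at $|x_0|^2$. The maximizers are therefore the points of $x_0+\ker(z-W^TW)$ of norm $|x_0|$. On this kernel $W$ multiplies all lengths by $\sqrt z$, which proves the following.

**Proposition 1.** *For $P=1$ the equilibrium set is a round sphere in an affine subspace, possibly a pair of points or a single point. In particular, three patterns cannot be stored.*

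### 3.2 Two spheres

We now take $P=2$, with $q=\pm$, and construct a machine that stores given affinely independent patterns $\xi_1,\dots,\xi_K$, $K\ge2$. We start from two identical spheres and perturb them so that each pattern has its own saddle point. These saddle points will lie on a parabola.

A translation of $m$ only changes the fields and adds a constant to $\phi$. We may thus assume that the patterns affinely span a linear subspace $V$ and that $|\xi_j|=\rho$ for all $j$. We build the machine on $V$. With no weight or field on $V^\perp$, a transverse component then lowers $\phi$ by $|m^\perp|^2/2$.

By affine independence,

$$\|\mu\|^2=\rho^2\Big(\sum_j\mu_j\Big)^2+\Big|\sum_j\mu_j\xi_j\Big|^2$$

defines a norm on $\mathbb R^K$. Choose $\Lambda\ge1$ with $\sum_j|\mu_j|\le\Lambda\|\mu\|$ for all $\mu$. For a small $\epsilon\in(0,\frac12]$, give the patterns the labels

$$t_j=\frac{\epsilon j}{K\Lambda}.$$

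In this subsection the constants in $O(\cdot)$ and the required smallness of $\epsilon$ depend only on $\kappa$ and $\rho$. They are uniform for $\rho$ in compact subsets of $(0,\infty)$.

We use one estimate, proved in Appendix A. Let $F_{ij}=a(t_i,t_j)+b(t_i,t_j)\,\xi_i\cdot\xi_j$, where the first and second derivatives of $a$ and $b$ are $O(1)$ on $[0,\frac12]^2$. Then

$$\sum_{i,j}\mu_i\mu_jF_{ij}=a(0,0)\Big(\sum_j\mu_j\Big)^2+b(0,0)\Big|\sum_j\mu_j\xi_j\Big|^2+O(\epsilon)\|\mu\|^2.\tag{10}$$

*The weights.* Put

$$z_0=\kappa+\rho^2,\qquad \hat z_\pm(t)=z_0(1\pm t+2t^2)>0,\qquad z^j=\hat z(t_j),$$

$$\beta_{ij}=\sum_q\big[z^i_q+z^j_q-\kappa\log z^i_q-\kappa z^j_q\,g(z^i_q,z^j_q)\big].$$

The matrix $\beta$ is symmetric, because $\log a+b\,g(a,b)=(a\log a-b\log b)/(a-b)$. Define

$$\omega_{ij}=\frac{\rho^2-\xi_i\cdot\xi_j+\beta_{ij}-\frac12(\beta_{ii}+\beta_{jj})}{z_0(1-2t_it_j)},\qquad D^\pm_{ij}=\omega_{ij}\Big(\frac12\mp(t_i+t_j)\Big),\tag{11}$$

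and define $Q^\pm$ by solving (7):

$$Q^q_{ij}=z^i_qz^j_q\big(1-\kappa\, g(z^i_q,z^j_q)-D^q_{ij}\big).$$

These symmetric matrices have the form required in (10). At zero labels they equal $\frac{z_0}2(\rho^2+\xi_i\cdot\xi_j)$. Hence

$$\mu^TQ^\pm\mu=\frac{z_0}2\big(1+O(\epsilon)\big)\|\mu\|^2.\tag{12}$$

For small $\epsilon$, each $Q^q$ is therefore the Gram matrix of $K$ vectors of $\mathbb R^K$. Let $h_q$ be the affine map on $V$ that sends the patterns to these vectors. This defines $W_q$ and $\theta_q$. Finally, define $\eta\in V$ and a number $c_0$ by $\eta\cdot\xi_j=c_0-\beta_{jj}/2$ for all $j$.

Applying (12) with $\sum\mu_j=0$ bounds $W_q$, and applying it to the barycentric coordinates of the origin bounds $\theta_q$. The $\beta_{jj}$ differ from one another by $O(\epsilon/\Lambda)$, so $\eta\cdot\sum\mu_j\xi_j=O(\epsilon)\|\mu\|$ when $\sum\mu_j=0$. For small $\epsilon$ we obtain

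$$\|W_q\|^2\le z_0,\qquad|\theta_q|^2\le z_0\rho^2,\qquad|\eta|\le1.\tag{13}$$

*The patterns have equal free energy.* For every real $\tau$, direct expansion gives

$$\hat z(\tau)\cdot D_{ij}=z_0\,\omega_{ij}\big[1-2t_it_j+2(\tau-t_i)(\tau-t_j)\big].\tag{14}$$

Insert $Q^q_{ij}$ in (5), then use (14) at $\tau=t_j$ and (11):

$$\phi_{ij}(z^i)=\eta\cdot(\xi_i+\xi_j)-\xi_i\cdot\xi_j+\beta_{ij}-z^j\cdot D_{ij}=2c_0-\rho^2.$$

Since also $\omega_{jj}=0$, the conditions (8) hold with $\phi^*=c_0-\rho^2/2$.

*Every other point has higher free energy.* By (4) and (13), the function $\phi(m)+|m|^2/2$ is Lipschitz with constant $A=1+2\sqrt{z_0}$. Comparing with any pattern gives

$$\phi(m)-\phi^*\le-\tfrac12(|m|^2-\rho^2)+A(|m|+\rho)\le-\tfrac14(|m|+\rho)^2\quad\text{if }|m|\ge3\rho+4A.\tag{15}$$

For smaller $m=\sum\lambda_j\xi_j$, with $\sum\lambda_j=1$, we bound the minimum over $z$ by a trial point that depends on $m$. Put

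$$\tau=\sum_j\lambda_jt_j,\qquad\mu_j=\lambda_j(\tau-t_j).$$

Then $\sum\mu_j=0$ and $|\tau|\le\epsilon\|\lambda\|=\epsilon\sqrt{\rho^2+|m|^2}=O(\epsilon)$. By (9) and (14),

$$2\phi(m,\hat z(\tau))-2\phi^*=\sum_{i,j}\mu_i\mu_jF_{ij},$$

$$F_{ij}=2z_0\omega_{ij}+z_0^2\sum_\pm\big(1\pm2(\tau+t_i)\big)\big(1\pm2(\tau+t_j)\big)R^\pm_{ij}(\hat z_\pm(\tau)).$$

This matrix has the form required in (10), with $a$ and $b$ depending smoothly on $\tau$. When $\tau$ and the labels vanish, it equals

$$2(\rho^2-\xi_i\cdot\xi_j)+(\rho^2+\xi_i\cdot\xi_j)+\kappa .$$

Thus $b(0,0)=-1+O(\epsilon)$, while the term in $a(0,0)$ drops out because $\sum\mu_j=0$. For small $\epsilon$ we conclude that

$$\phi(m)\le\phi(m,\hat z(\tau))\le\phi^*-\tfrac14\|\mu\|^2.\tag{16}$$

Let $t_j$ be a label closest to $\tau$. Then $|\tau-t_i|\ge|t_i-t_j|/2$, so

$$|\mu_i|\ge\tfrac12\,t_1\,|i-j|\,|\lambda_i|\qquad\text{for all }i.\tag{17}$$

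Since $m-\xi_j=\sum_{i\ne j}\lambda_i(\xi_i-\xi_j)$, it follows that $|m-\xi_j|\le4\rho\Lambda\|\mu\|/t_1$. By (15) and (16), $\phi^*-\phi(m)$ is at least a positive constant times the squared distance from $m$ to the patterns. They are therefore the only global maxima, and they are nondegenerate.

It remains to undo the translation. If the original patterns have a common norm $\rho_0$, their circumcentre $o$ is orthogonal to $V$ and $|o|^2+\rho^2=\rho_0^2$. Translating back then only adds $o$ to $\eta$. We have proved:

**Theorem 2.** *Any affinely independent patterns $\xi_1,\dots,\xi_K\in\mathbb R^d$, $K\ge2$, are stored by a machine with two spheres. If they have a common norm $\rho_0$, then for every $K$ one can take*

$$\|W_q\|^2\le\kappa+\rho_0^2,\qquad|\theta_q|^2\le\rho_0^2(\kappa+\rho_0^2),\qquad|\eta|\le1+\rho_0.$$

### 3.3 Arbitrary distributions

A vanishing correction to $\eta$ sets the probabilities of the patterns. Let $p_j>0$ sum to one and put $\bar m=\sum p_j\xi_j$. For the machine just constructed, consider the convex functions

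$$G_L(v)=\frac1L\log\big\langle e^{Lv\cdot(m-\bar m)}\big\rangle,\qquad v\in V.$$

They vanish at $0$. By Laplace's method and convexity they converge locally uniformly to

$$\max_m\big[\phi(m)-\phi^*+v\cdot(m-\bar m)\big]\ \ge\ \max_j\,v\cdot(\xi_j-\bar m).$$

The right side is positive for $v\neq0$, since $\bar m$ is interior to the simplex. For large $L$, the function $G_L$ therefore has a minimizer $v_L$, and $v_L\to0$. With the field $\eta+v_L$ we have $\langle m\rangle=\bar m$ exactly. Every subsequential limit law of $m$ is then carried by the patterns and has mean $\bar m$. By affine independence it equals $\sum p_j\delta_{\xi_j}$.

Now let $\nu$ be any probability law on $\mathbb R^k$. For each integer $r\ge1$, choose a law $\sum_{j\le K}p_j\delta_{y_j}$ within Prokhorov distance $1/r$ of $\nu$, with the $y_j$ in the support of $\nu$. The patterns $\xi_j=(y_j,e_j/r)\in\mathbb R^{k+K}$, where $(e_j)$ is the standard basis, are affinely independent. For $L$ beyond some $L_r$, the corresponding machine has $|v_L|\le1$ and a law within $1/r$ of $\sum p_j\delta_{\xi_j}$. Take $L_r$ increasing to infinity, and use the $r$-th machine for $L_r\le L<L_{r+1}$. This gives:

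**Theorem 3.** *(i) In Theorem 2, a correction $o(1)$ to the visible field makes the law of $m$ converge to $\sum p_j\delta_{\xi_j}$, for any prescribed positive probabilities $p_j$.*

*(ii) For every law $\nu$ on $\mathbb R^k$ there is a sequence of two-sphere machines, with $d$ growing slowly with $L$, in which the first $k$ components of $m$ converge in law to $\nu$ and the norm of the others tends to zero in probability. If $\nu$ is carried by a round sphere, the parameters stay bounded.*

Any compactly supported law is thus obtained with bounded parameters if one auxiliary component is ignored: lift it to a sphere of large radius $R$ by $y\mapsto(y,\sqrt{R^2-|y|^2})$.

### 3.4 Storage capacity

Theorem 2 stores $d+1$ patterns in general position, and a count of parameters shows that this is nearly optimal. The function $\phi$ depends only on $\eta$ and on the two nonnegative quadratic polynomials $|h_q(m)|^2$. Each of these can be written $|T_q(1,m)|^2$ with $T_q$ triangular of size $d+1$. So $\phi$ depends analytically on

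$$d+(d+1)(d+2)=d^2+4d+2$$

real numbers. By the implicit function theorem, the tuples made of these numbers and of $K$ nondegenerate critical points form a manifold of this dimension. Its projection to $(\mathbb R^d)^K$ has measure zero when $Kd>d^2+4d+2$.

**Corollary 4.** *For $d\ge3$, two spheres can store almost every configuration of $d+1$ patterns in $\mathbb R^d$, and almost no configuration of $d+5$ or more.*

## 4. Barriers between orthogonal patterns

For a machine that stores $\xi_1,\dots,\xi_K$, let $\phi^*=\max\phi$ and define the barrier

$$\Delta=\phi^*-\sup_\gamma\,\min_{m\in\gamma}\phi(m),$$

where $\gamma$ runs over the continuous paths joining two distinct patterns. In this section $P=2$ and the patterns are orthonormal. We show that the construction above achieves a barrier of order $K^{-3}$, and then that no machine with bounded parameters does better.

### 4.1 Barrier of the explicit machine

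After centring we have $\rho^2=1-1/K$ and $\|\mu\|^2=\sum\mu_j^2+(1-2/K)(\sum\mu_j)^2$. We may therefore take $\Lambda=\sqrt K$ and $t_1=\epsilon K^{-3/2}$, with $\epsilon$ depending only on $\kappa$. By Cauchy–Schwarz,

$$|m-\xi_j|^2=\sum_{i\ne j}\lambda_i^2+\Big(\sum_{i\ne j}\lambda_i\Big)^2\le\Big(1+\frac{\pi^2}3\Big)\sum_i(i-j)^2\lambda_i^2 .$$

With (15)–(17) this gives, on the whole visible space,

$$\phi(m)\le\phi^*-\frac{\epsilon^2}{80K^3}\operatorname{dist}(m,\mathcal M)^2.$$

A path between two patterns has a point at distance at least $1/\sqrt2$ from all of them. Hence $\Delta\ge\epsilon^2/(160K^3)$.

### 4.2 Ordering of the saddle points

Now consider any two-sphere machine that stores the patterns, with $\|W_q\|,|\theta_q|,|\eta|\le B$. We label the spheres $q=1,2$. Positive constants $c,C$ depend only on $\kappa$ and $B$. By (1), $\phi+|m|^2/2$ is convex, so $\phi(m)\ge\phi^*-|m-\xi_j|^2/2$ and $\Delta\le\frac14$. We may therefore assume $K\ge60$.

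All the points $m$ used below satisfy $|m|\le C$. Their saddle points lie in a fixed square $[\kappa,C]^2$, on which $\phi(m,\cdot)$ is strongly convex because of the logarithms. For $z$ in this square,

$$c\,|z-z(m)|^2\le\phi(m,z)-\phi(m)\le C\,|\nabla_z\phi(m,z)|^2.\tag{18}$$

Let $z^j=z(\xi_j)$, so that (8) and (9) hold. By (2) and (7), the vectors

$$x^j_q=\Big(\frac{h_q(\xi_j)}{z^j_q},\ u\mapsto\frac{\sqrt\kappa}{z^j_q+u}\Big)\in\mathbb R^{n_h}\oplus L^2(0,\infty)$$

have unit norm, and $D^q_{ij}=1-x^i_q\cdot x^j_q\ge0$. Put $x^j=(x^j_1,x^j_2)$ and $\omega_{ij}=D^1_{ij}+D^2_{ij}=\frac12|x^i-x^j|^2$. For all real $\lambda$,

$$\Big|\sum_j\lambda_jx^j\Big|^2=2\Big(\sum_j\lambda_j\Big)^2-\sum_{i,j}\lambda_i\lambda_j\omega_{ij}.\tag{19}$$

By (4), $\xi_j=\eta+\mathcal Wx^j$ for a linear map $\mathcal W$ of norm at most $\sqrt2B$. In particular $1/(2B^2)\le\omega_{ij}\le4$ for $i\ne j$.

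For $i\ne j$ let $r_{ij}=D^1_{ij}/\omega_{ij}\in[0,1]$. With $\zeta=z_1-z_2$ and $\zeta_i=z^i_1-z^i_2$, the affine functions in (9) are

$$\ell_{ij}(z)=(z-z^i)\cdot D_{ij}=\omega_{ij}\big[z_2-z^i_2+r_{ij}(\zeta-\zeta_i)\big].$$

By (6) and (8), $\ell_{ij}$ vanishes at $z^j$ as well as at $z^i$. Hence $\ell_{ij}=\ell_{ji}$ and

$$z^j-z^i=(\zeta_j-\zeta_i)\,(1-r_{ij},\,-r_{ij}).\tag{20}$$

At most three patterns share a saddle point. Indeed, if four shared $z$, then (9) would give $\phi(m,z)=\phi^*$ on their three-dimensional affine span. The two components of $\nabla_z\phi(m,z)$ vanish at each of these patterns, so they vanish to second order along some line of the span through it. Along this line (18) gives $\phi^*-\phi=O(\mathrm{dist}^4)$, contradicting nondegeneracy.

By (20), distinct saddle points have distinct $\zeta$. We can thus keep $M\ge K/3$ patterns, numbered so that $\zeta_1<\dots<\zeta_M$. We claim that their saddle points are in convex position:

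$$r_{ij}\ge r_{ik}\ge r_{jk}\qquad\text{for }i<j<k.\tag{21}$$

To see this, note first that (20) gives

$$(\zeta_k-\zeta_i)r_{ik}=(\zeta_j-\zeta_i)r_{ij}+(\zeta_k-\zeta_j)r_{jk}.\tag{22}$$

It also gives, for any $\lambda$ supported on $\{i,j,k\}$,

$$\sum_{a,b}\lambda_a\lambda_b\ell_{ab}(z^j)=2\lambda_i\lambda_k\,\omega_{ik}(r_{ik}-r_{ij})(\zeta_j-\zeta_i).\tag{23}$$

Choose such a $\lambda$ with

$$\lambda_i\lambda_k\omega_{ik}=\zeta_k-\zeta_i,\qquad\lambda_i\lambda_j\omega_{ij}=\zeta_i-\zeta_j,\qquad\lambda_j\lambda_k\omega_{jk}=\zeta_j-\zeta_k.$$

A real solution exists because the product of the right sides is positive. By (22) it satisfies $\sum\lambda_a\lambda_bD_{ab}=0$. If $\sum\lambda_a$ were zero, (19) would give $\sum\lambda_ax^a=0$ and hence $\sum\lambda_a\xi_a=0$, which is impossible. We may therefore rescale $\lambda$ to have sum one.

The first sum in (9) is now independent of $z$, and the second is nonnegative. Since $\phi(m)\le\phi^*$, the quantity (23) is nonpositive. As $\lambda_i\lambda_k>0$, we get $r_{ik}\le r_{ij}$, and (22) gives the other half of (21).

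### 4.3 A path with a low barrier

We next show that orthogonality confines a fixed fraction of the saddle points to an arc whose length and turning angle are $O(K^{-1/2})$. Three neighbours on this arc will provide the path.

Suppose first that three patterns $i,j,k$ satisfy

$$\big|Q^q_{ab}-|\theta_q|^2\big|\le\delta\tag{24}$$

for both $q$ and all three pairs $a\ne b$. Take $\lambda_i=\lambda_j=\frac23$ and $\lambda_k=-\frac13$, so that $\sum\lambda_a=\sum\lambda_a^2=1$. At $z=z(m)$,

$$0\ge2\phi(m)-2\phi^*=\sum_a\lambda_a^2\big(\phi_{aa}(z)-2\phi^*\big)+\tfrac49(\phi_{ij}-\phi_{ik})(z)+\tfrac49(\phi_{ij}-\phi_{jk})(z).$$

By (18) the first sum is at least $c\sum_a|z-z^a|^2$. The two differences vanish at $z^i$ and $z^j$ respectively, and by (5) their gradients are at most $C\delta$. Hence $c\sum_a|z-z^a|^2\le C\delta\sum_a|z-z^a|$. The three saddle points are therefore within $C\delta$ of one another.

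To find such triples, write

$$Q^q_{ij}-|\theta_q|^2=W_q\theta_q\cdot(\xi_i+\xi_j)+\xi_i\cdot W_qW_q^T\xi_j .$$

By Bessel's inequality the squares of these numbers, summed over all $i,j$, are at most $9B^4K$. Cut $\{1,\dots,M\}$ into five consecutive blocks of size at least $\lfloor M/5\rfloor$. Draw $a,b,e,f$ independently and uniformly from the first, second, fourth and fifth blocks. For each of the six pairs, the mean square of the left side of (24) is at most $C/K$. Some choice thus satisfies (24) for all six pairs with $\delta=CK^{-1/2}$.

For this choice the four saddle points are within $CK^{-1/2}$ of one another. Formula (7) then gives $|D_{ab}-D_{ef}|\le CK^{-1/2}$, so

$$\zeta_e-\zeta_b\le CK^{-1/2},\qquad r_{ab}-r_{ef}\le CK^{-1/2}.$$

For $j$ interior to the middle block, put

$$\delta_j=(\zeta_{j+1}-\zeta_{j-1})+(r_{j-1,j}-r_{j,j+1}).$$

By (21) both terms are nonnegative, and $\sum_j\delta_j\le2(\zeta_e-\zeta_b)+r_{ab}-r_{ef}$. There are at least $cK$ such indices, so one of them has $\delta_j\le CK^{-3/2}$.

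Fix this $j$, and let $i=j-1$ and $k=j+1$. By (20) and (21), the three saddle points differ by at most $\delta_j$, and so do $r_{ij},r_{ik},r_{jk}$. Let $x=\sum\lambda_ax^a$, with $\sum\lambda_a=1$, run over the circle through $x^i,x^j,x^k$. Then $m=\eta+\mathcal Wx=\sum\lambda_a\xi_a$ describes a closed path through the three patterns.

On this circle $|x|^2=2$. Hence $|\lambda|=|m|\le C$, and (19) gives $\sum\lambda_a\lambda_b\omega_{ab}=0$. Since $D_{ab}=\omega_{ab}(r_{ab},1-r_{ab})$ for $a\neq b$,

$$\Big|\sum_{a,b}\lambda_a\lambda_bD_{ab}\Big|\le C\delta_j.$$

Now evaluate (9) at $z=z^j$. The first sum is at least $-C\delta_j^2$ by (23), and we have just bounded its gradient. The second sum is nonnegative and its gradient is at most $C\delta_j$. So (18) gives

$$\phi(m)\ge\phi^*-C\delta_j^2\ge\phi^*-CK^{-3}$$

along the whole path. With Section 4.1 this proves:

**Theorem 5.** *Fix $\kappa>0$ and $B\ge2+\kappa$. For $K\ge2$ orthonormal patterns, in any dimension, let $\Delta_K$ be the supremum of $\Delta$ over the two-sphere machines that store them with $\|W_q\|,|\theta_q|,|\eta|\le B$. Then*

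$$cK^{-3}\le\Delta_K\le CK^{-3},$$

*where $c,C>0$ depend only on $\kappa$ and $B$.*

## 5. Condensation on manifolds

Theorem 3 reaches a curved support through a growing number of modes. With more spheres, a manifold can be the exact equilibrium set of one fixed machine.

We first realize any nonempty intersection of a sphere $|m|=\rho>0$ with $P-1\ge1$ quadrics $f_q(m)=0$. Put $f_P=-\sum_{q<P}f_q$, $z_0=\kappa+\rho^2$, $\eta=0$ and

$$|h_q(m)|^2=z_0\rho^2+\frac{z_0}P\big(|m|^2-\rho^2\big)+\epsilon f_q(m).$$

For small $\epsilon>0$ the right side is a positive quadratic polynomial, so such affine maps $h_q$ exist. At $z=(z_0,\dots,z_0)$ the function (3) does not depend on $m$. This constant bounds $\phi(m)$ from above. By (2), equality holds exactly when $|h_q(m)|^2=z_0\rho^2$ for all $q$. Summing over $q$ shows that this means $|m|=\rho$ and $f_q(m)=0$ for all $q$.

It remains to describe a complicated set by few quadrics. Let $X=\{p=0\}\subset\mathbb R^k$ have at least two points, where the top-degree part of the polynomial $p$ is positive definite. Appendix B provides an integer $N\ge\deg p$ and a vector $\psi(t)$ of polynomials that spans the polynomials of degree at most $N$ and satisfies $|\psi|=1$ on $X$.

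Consider the restrictions to $X$ of the polynomials of degree at most $N+1$. Let $\mathcal A$ be the affine space of linear functionals $m$ on these functions with $m(1)=1$. For $a=1,\dots,k$, put $u=m(\psi)$, $v_a=m(t_a\psi)$ and $\tau_a=m(t_a)$. Evaluation at any point of $X$ satisfies the $k+2$ quadratic equations

$$|u|^2=1,\qquad u\cdot v_a=\tau_a\quad(1\le a\le k),\qquad\sum_a|v_a|^2=|\tau|^2.\tag{25}$$

Conversely, these equations imply

$$\sum_a|v_a-\tau_au|^2=|\tau|^2-2|\tau|^2+|\tau|^2=0.$$

So $m(t_af)=\tau_am(f)$ whenever $\deg f\le N$. By induction on the degree, $m(f)=f(\tau)$ for every polynomial of degree at most $N+1$. In particular $p(\tau)=m(p)=0$. The solutions of (25) are thus exactly the evaluations at points of $X$.

The last equation in (25) may be replaced by

$$C(|u|^2-1)+\sum_a|v_a|^2-|\tau|^2=0.$$

For large $C$ its quadratic part is positive definite, because $\tau$ is a linear function of $u$ and $(u,v)$ determines $m$. It defines an ellipsoid, which becomes a sphere $|m|=\rho>0$ in suitable affine coordinates on $\mathcal A$. The other $k+1$ equations serve as the $f_q$.

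Appendix B also shows that every closed $n$-manifold is diffeomorphic to such a set $X$ with $k=2n+1$. We obtain:

**Theorem 6.** *Let $X\subset\mathbb R^k$ have at least two points and be the zero set of a polynomial whose top-degree part is positive definite. Some machine with $k+2$ spheres has as its equilibrium set the image of $X$ under a polynomial embedding with an affine left inverse. In particular, every closed smooth manifold of dimension $n\ge1$ is diffeomorphic to the equilibrium set of a machine with $2n+3$ spheres.*

The number of modes depends on the manifold. The law of $m$ concentrates on this equilibrium set, but we do not claim that its limit has full support there.

## 6. Perspectives

Splitting the hidden sphere in two changes what the model can represent, from round spheres to arbitrary low-dimensional distributions in the limit of Theorem 3. The change is almost invisible in the spectrum. By (12), the nonzero singular values of $(W_+,W_-)$ are all $\sqrt{\kappa+\rho^2}\,(1+O(\epsilon))$, much like the nearly degenerate condensed modes observed in [7]. The patterns are encoded in small corrections that distinguish the two spheres.

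The cost is a small barrier. Theorem 5 concerns the limiting free energy. It suggests that at finite size orthogonal patterns stop being well separated when $K$ reaches order $L^{1/3}$, but we have not proved this. Nor have we excluded metastable states other than the patterns, or shown that likelihood ascent finds our weights. The capacity and barriers for $P\ge3$, the effect of an extensive bulk of modes, and the least number of spheres in Theorem 6 are left open.

## References

[1] P. Smolensky, Information processing in dynamical systems: foundations of harmony theory, in *Parallel Distributed Processing*, vol. 1, MIT Press (1986).

[2] N. Le Roux and Y. Bengio, Representational power of restricted Boltzmann machines and deep belief networks, *Neural Comput.* 20 (2008) 1631.

[3] A. Decelle and C. Furtlehner, Exact training of restricted Boltzmann machines on intrinsically low dimensional data, arXiv:2103.10755.

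[4] T. H. Berlin and M. Kac, The spherical model of a ferromagnet, *Phys. Rev.* 86 (1952) 821.

[5] D. Bollé, Th. M. Nieuwenhuizen, I. Pérez Castillo and T. Verbeiren, A spherical Hopfield model, arXiv:cond-mat/0305316.

[6] A. Barra, G. Genovese, P. Sollich and D. Tantari, Phase diagram of restricted Boltzmann machines and generalised Hopfield networks with arbitrary priors, *Phys. Rev. E* 97 (2018) 022310.

[7] A. Decelle and C. Furtlehner, Gaussian-spherical restricted Boltzmann machines, arXiv:1910.14544.

[8] T. Tulinski, S. Cocco, R. Monasson and J. Fernandez-de-Cossio-Diaz, Spherical Boltzmann machines: a solvable theory of learning and generation in energy-based models, arXiv:2605.09031.

[9] A. Decelle and C. Furtlehner, Restricted Boltzmann machine, recent advances and mean-field theory, arXiv:2011.11307, Section 3.2.

[10] J. J. Moré and D. C. Sorensen, Computing a trust region step, *SIAM J. Sci. Stat. Comput.* 4 (1983) 553.

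[11] Y. Yuan, On a subproblem of trust region algorithms for constrained optimization, *Math. Program.* 47 (1990) 53.

[12] A. Degtyarev, I. Itenberg and V. Kharlamov, On the number of components of a complete intersection of real quadrics, arXiv:0806.4077.

[13] L. Personnaz, I. Guyon and G. Dreyfus, Information storage and retrieval in spin-glass like neural networks, *J. Physique Lett.* 46 (1985) L359.

[14] M. Kapovich and J. Millson, Universality theorems for configuration spaces of planar linkages, *Topology* 41 (2002) 1051.

[15] B. Reznick, Uniform denominators in Hilbert's seventeenth problem, *Math. Z.* 220 (1995) 75.

[16] M. Marshall, Representations of non-negative polynomials, degree bounds and applications to optimization, *Canad. J. Math.* 61 (2009) 205.

[17] J. Nash, Real algebraic manifolds, *Ann. Math.* 56 (1952) 405; A. Tognoli, Su una congettura di Nash, *Ann. Scuola Norm. Sup. Pisa* 27 (1973) 167. For the projective form, see J. Kollár, Nash's work in algebraic geometry, *Bull. Amer. Math. Soc.* 54 (2017) 307.

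## Appendix A. Estimate for slowly varying matrices

We prove (10). Write

$$a(t_i,t_j)=a(0,0)+a'_i+a''_j+a_{ij},$$

with $a'_i=a(t_i,0)-a(0,0)$ and $a''_j=a(0,t_j)-a(0,0)$. Since $|t_j|\le\epsilon/\Lambda$, we have $a'_i,a''_j=O(\epsilon/\Lambda)$. The remainder is the integral of the mixed derivative over $[0,t_i]\times[0,t_j]$, so $a_{ij}=O(\epsilon^2/\Lambda^2)$. Decompose $b$ in the same way.

Using $\sum|\mu_j|\le\Lambda\|\mu\|$, the terms $a'$ and $b'$ contribute

$$\Big(\sum_i\mu_ia'_i\Big)\Big(\sum_j\mu_j\Big)+\Big(\sum_i\mu_ib'_i\xi_i\Big)\cdot\Big(\sum_j\mu_j\xi_j\Big)=O(\epsilon)\|\mu\|^2,$$

and likewise for $a''$ and $b''$. The remainders contribute $O(\epsilon^2/\Lambda^2)(\sum|\mu_j|)^2=O(\epsilon^2)\|\mu\|^2$.

## Appendix B. Algebraic complements

*Polynomials of constant norm.* The argument is of a standard type; compare [16]. Reznick's theorem [15] states that a positive definite form, multiplied by $|t|^{2j}$, is a sum of squares for all large $j$.

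Let $p$ have degree $2e$ and top-degree part $p_0$. Choose $\delta\in(0,1]$ such that $p_0-\delta|t|^{2e}$ is positive definite. Take $j\ge e$ large, $N=j+e$ and $f=|t|^{2j}p$. The top-degree part $f_0$ of $f$ is then $\delta|t|^{2N}$ plus a sum of squares.

Call a polynomial *full* if it equals $|\psi|^2$ for a vector $\psi$ that spans the polynomials of degree at most $N$. Equivalently, it has a positive definite Gram matrix. This is an open condition among polynomials of degree at most $2N$, and $\sum_{i=0}^N|t|^{2i}$ is full.

The polynomial $1+y^N-\frac1{N+1}\sum_{i=0}^Ny^i$ is nonnegative for $y\ge0$. It therefore equals $A(y)+yB(y)$, with $A$ and $B$ sums of squares. Taking $y=|t|^2$ shows that $1+|t|^{2N}$ is full, and hence so is $1+f_0$.

As $R\to\infty$, the polynomial $1+R^{-2N}f(Rt)$ tends to $1+f_0$, so it is full for large $R$. Rescaling $t$ gives $1+R^{-2N}f(t)=|\psi(t)|^2$ with $\psi$ spanning, and this equals one on $X$.

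*Algebraic models of manifolds.* The Nash–Tognoli theorem [17] states that a closed smooth $n$-manifold is diffeomorphic to the real locus of a smooth $n$-dimensional projective variety $Y$ defined over $\mathbb R$. Discard any components without real points. After the quadratic Veronese embedding, the sum of the squares of the old coordinates becomes a linear form. Its zero hyperplane $H$ contains no real point of $Y$.

The secant and tangent lines of $Y$ fill a variety of dimension at most $2n+1$ with no component inside $H$. This variety meets $H$ in dimension at most $2n$. After enlarging the ambient space if necessary, a generic real linear subspace of codimension $2n+1$ in $H$ avoids it. Projection from this subspace embeds $Y$ in $\mathbb P^{2n+1}$ over $\mathbb R$. It sends $H$ to a hyperplane, which we place at infinity.

The image is cut out by real forms of a common degree. Let $p$ be the sum of their squares, written in affine coordinates. Its zero set in $\mathbb R^{2n+1}$ is diffeomorphic to the manifold. Its top-degree part is positive definite, because the image has no real point at infinity.
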